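\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,a4wide}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\CC}{\mathscr{C}}
\newcommand{\Cc}{\mathscr{C}^\infty_{\mathrm{c}}}
\newcommand{\W}{\mathrm{W}}
\renewcommand{\L}{\mathrm{L}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title[Partial regularity for generalized Lagrangian functionals]
{Partial regularity of minimizers for generalized Lagrangian functionals of polynomial growth
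--- A dichotomy between two-sided and one-sided fractional integrals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider minimizers, with fixed end values, of $\int_0^1 L(u,K[u],\dot u,K[\dot u],t)\,dt$, where
$K=\lambda_1I^\alpha_{0+}+\lambda_2I^\alpha_{1-}\neq0$ combines the two Riemann--Liouville integrals of order
$0<\alpha<1$. The Lagrangian is smooth, has a positive definite Hessian in $\dot u$, dominates $|\dot u|^p$ for some
$p>1$, and has polynomial growth of arbitrary degree, as do its first derivatives. We prove that Tonelli's partial
regularity theorem holds in this class if and only if $\lambda_1\lambda_2\neq0$. For a two-sided operator, every
minimizer, scalar or vector-valued, is smooth and solves a renormalized Euler--Lagrange equation outside a compact set
of box dimension less than one. For a one-sided operator, a scalar problem can have a unique minimizer that is Lipschitz
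on no interval and solves that equation on no interval. The cause is a unique continuation theorem: for each H\"older
exponent, there is a set of box dimension less than one on which a nonzero H\"older function and its Riemann--Liouville
integral cannot both vanish.
\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

Fractional operators entered the calculus of variations with Riewe's work on nonconservative mechanics \cite{riewe}.
Many of the resulting problems are covered by the generalized Lagrangian functionals of \cite{omt}, which depend on a
curve $u$, on its derivative $\dot u$, and on the images of both under a linear operator $K$. The model for $K$ is
$\lambda_1I^\alpha_{0+}+\lambda_2I^\alpha_{1-}$, a combination of the left and right Riemann--Liouville integrals.
Bourdin, Odzijewicz and Torres \cite{bot} obtained minimizers in $\W^{1,p}$ and derived the Euler--Lagrange equation for
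them. Their derivation requires polynomial bounds on the Lagrangian whose degrees are limited by the integrability of
$\dot u$ and $K[\dot u]$. Restrictions of the same kind appear in \cite{bi}.

In the classical case $K=0$, one knows what happens beyond such restrictions. Minimizers of polynomial Lagrangians can be
singular and can violate the integrated Euler--Lagrange equation \cite{bm}. Nevertheless, by Tonelli's partial
regularity theorem, minimizers of smooth superlinear Lagrangians with a positive definite Hessian in $\dot u$ are smooth
solutions of the equation outside a closed null set, see \cite{bm,cv,tonelli}. Any closed null set can occur
\cite{davie}, and partial regularity can be lost if the Lagrangian is merely continuous \cite{grat,gp}.

Tonelli's argument modifies the minimizer on a short interval. With a fractional operator, such a modification changes
$K[u]$ at distant times. These may be singular times, where an arbitrarily small change can have infinite cost. One
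therefore needs variations $v$ such that both $v$ and $K[v]$ vanish on the singular set, and unique continuation may
forbid them. For instance, a theorem of Havin says that a function with H\"older exponent greater than $1-\alpha$ is zero
if it vanishes with its Riesz potential of order $\alpha$ on a set of positive length. We refer to \cite{hj,izy} for this
subject, to \cite{bh,izy} for counterexamples of lower regularity, and to \cite{motta} for discrete uniqueness sets on
the whole space.

The purpose of this paper is to decide whether Tonelli's theorem holds for the functionals of \cite{bot}, with
$K=\lambda_1I^\alpha_{0+}+\lambda_2I^\alpha_{1-}$, when the polynomial bounds have arbitrary degree. The answer depends
on the weights $\lambda_1,\lambda_2$, which play no role in the existence theory. If both are nonzero, partial regularity
holds, with a bound on the dimension of the singular set and with an Euler--Lagrange equation. If exactly one is nonzero,
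both conclusions can fail on every interval.

Several ideas in the proofs have classical sources. In the positive part, Poisson integrals play the role that outer
functions have in Carleson's work on uniqueness sets \cite{carleson}. We combine them with an extension to the
half-plane, which is a non-symmetric relative of the one in \cite{cs}, and with the similarity principle of Bers and
Vekua \cite{vekua}. In the negative part, we find that a mean value property fails for one-sided integrals. We amplify
this failure with a lacunary sum, as was done for the $p$-Laplacian by Wolff \cite{wolff} and by Llorente, Manfredi and
Wu \cite{lmw}. The final energy estimate adapts Mani\`a's argument \cite{mania}.

Section~\ref{sec:main} contains the assumptions and the main results. For two-sided operators, admissible variations are
built in Section~\ref{sec:var} and applied to minimizers in Section~\ref{sec:reg}. For one-sided operators, the unique
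continuation theorem is proved in Section~\ref{sec:uniq} and the counterexample is given in Section~\ref{sec:counter}.
Section~\ref{sec:conc} lists questions that remain open.

\section{Main results for generalized Lagrangian functionals}\label{sec:main}

After an affine change of time, we may work on $[0,1]$. Let us fix $0<\alpha<1$, $1<p<\infty$, a dimension $d\ge1$ and
real numbers $(\lambda_1,\lambda_2)\neq(0,0)$. We use the following notation:
\begin{itemize}
\item $\W^{1,p}=\W^{1,p}(0,1;\R^d)$, and functions on $[0,1]$ are extended by zero in convolutions;
\item $k(t)=\lambda_1t^{\alpha-1}/\Gamma(\alpha)$ for $t>0$, $k(t)=\lambda_2|t|^{\alpha-1}/\Gamma(\alpha)$ for $t<0$, and
$\check k(t)=k(-t)$;
\item $K[f]=k*f=\lambda_1I^\alpha_{0+}[f]+\lambda_2I^\alpha_{1-}[f]$ and $K^*[f]=\check k*f$. These convolutions also
make sense for compactly supported distributions.
\end{itemize}
We study the functional
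\[
\LL(u)=\int_0^1L(u,K[u],\dot u,K[\dot u],t)\,dt ,
\]
where $L=L(x_1,x_2,x_3,x_4,t)$ is defined on $(\R^d)^4\times[0,1]$. A \emph{minimizer} is a function $u\in\W^{1,p}$ that
minimizes $\LL$ among the elements of $\W^{1,p}$ with the same values at $0$ and $1$.

\subsection{Assumptions}

\begin{definition}
The operator $K$ is \emph{two-sided} if $\lambda_1\lambda_2\neq0$, and \emph{one-sided} otherwise.
\end{definition}

\begin{definition}
A compact set $Z\subset\R$ is \emph{thin} if its upper box dimension is less than $1$. Equivalently, its
$r$-neighbourhood has measure $O(r^\eps)$ as $r\to0$, for some $\eps>0$.
\end{definition}

The following hypotheses will be used:
\begin{itemize}
\item[(H1)] $L\ge c_0|x_3|^p$ for some $c_0>0$;
\item[(H2)] $L$ is of class $\CC^1$, and there are $N\ge p$ and a continuous function $c$ such that
\[
L+\sum_{i=1}^4|\partial_iL|\le c(x_1,x_2)\,(1+|x_3|+|x_4|)^N;
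\]
\item[(H3)] $L$ is of class $\CC^\infty$ and its Hessian with respect to $x_3$ is positive definite.
\end{itemize}
There is no upper bound on $N$, so $\LL$ may take the value $+\infty$. It is finite on Lipschitz functions.

Under (H1)--(H3), minimizers exist for all boundary values. Indeed, $K$ is compact on $\L^p$. Along a weakly convergent
minimizing sequence, $(u_n,K[u_n],K[\dot u_n])$ therefore converges strongly. Nonnegative continuous integrands that are
convex in the remaining, weakly converging, variable give lower semicontinuous integrals \cite{ioffe}.

\subsection{A Tonelli-type partial regularity theorem}

\begin{theorem}\label{thm:two}
Let $K$ be two-sided, let $L$ satisfy {\rm(H1)} and {\rm(H2)}, and let $u$ be a minimizer. There is a compact set $Z$
with $\{0,1\}\subset Z\subset[0,1]$, of upper box dimension at most $1-\frac{(p-1)\alpha}{2N^2}$, such that the following
holds on $U=[0,1]\setminus Z$.
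\begin{itemize}
\item[(i)] The functions $\dot u$ and $K[\dot u]$ are locally bounded on $U$.
\item[(ii)] There is a distribution $\mathfrak g$ on $\R$, supported in $[0,1]$, such that
\begin{equation}\label{el}\tag{EL}
\frac{d}{dt}\partial_3L=\partial_1L+K^*[\mathfrak g]
\quad\text{and}\quad
\mathfrak g=\partial_2L-\frac{d}{dt}\partial_4L
\end{equation}
in the sense of distributions on $U$, the $\partial_iL$ being evaluated along $u$.
\item[(iii)] If {\rm(H3)} also holds, then $u$ is of class $\CC^\infty$ on $U$.
\end{itemize}
\end{theorem}

Formally, \eqref{el} is the equation $\frac{d}{dt}(\partial_3L+K^*[\partial_4L])=\partial_1L+K^*[\partial_2L]$ of
\cite{bot}. We call it renormalized because $\partial_2L$ and $\partial_4L$ are not known to be integrable near $Z$. The
operator $K^*$ acts on an extension $\mathfrak g$ across $Z$.

\begin{example}
For $d=1$, the Lagrangian $L=x_3^2+(x_1^3-x_2-t)^2(1+x_4^2)\,x_3^{20}$ satisfies {\rm(H1)--(H3)} with $p=2$ and $N=22$,
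but not the growth conditions of \cite{bot} for this $p$. The hypotheses also allow the singular polynomial examples of
\cite{bm}, so that full regularity cannot be expected.
\end{example}

\subsection{Failure of partial regularity for one-sided operators}

\begin{theorem}\label{thm:one}
Let $K$ be one-sided and $d=1$. There is $\bar u\in\W^{1,p}$, Lipschitz on no interval, such that for every $M>0$ one can
find a Lagrangian $L$ with the following properties.
\begin{itemize}
\item[(i)] $L$ satisfies {\rm(H1)--(H3)} and does not depend on $x_4$. Each of its partial derivatives, of any order, is
bounded by a polynomial in $|x_3|$.
\item[(ii)] $\LL(u)>\LL(\bar u)+M$ for every $u\neq\bar u$ in $\W^{1,p}$ with the boundary values of $\bar u$. In
particular, $\bar u$ is the unique minimizer.
\item[(iii)] There is no open interval on which $\bar u$ satisfies \eqref{el}, whatever the compactly supported
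distribution $\mathfrak g$.
\end{itemize}
Moreover, if $\lambda_2=0$ and $0<c<1$, every element of $\W^{1,p}(0,c)$ is the restriction of some $\bar u\in\W^{1,p}$
for which {\rm(i)} and {\rm(ii)} can be achieved.
\end{theorem}

\begin{corollary}
The following statement is true if and only if $K$ is two-sided: for every $d$, every minimizer of every Lagrangian
satisfying {\rm(H1)--(H3)} is smooth on an open set of full measure.
\end{corollary}

Theorem~\ref{thm:one} rests on the next result, which involves no variational problem.

\begin{theorem}\label{thm:uniq}
Let $\alpha,\beta,c\in(0,1)$. There is a thin compact set $Z\subset(c,1]$ with the following property: if $v$ is
$\beta$-H\"older on $[0,1]$ and $v=I^\alpha_{0+}[v]=0$ on $Z$, then $v=0$ on $[0,1]$.
\end{theorem}

\section{Admissible variations for a two-sided operator $K$}\label{sec:var}

In Sections~\ref{sec:var} and \ref{sec:reg}, the operator $K$ is two-sided, $u\in\W^{1,p}$ is fixed, and
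\[
\eps=\frac{(p-1)\alpha}{2N^2}<\frac1p .
\]
The construction depends on a parameter $A\ge1$, which will be chosen large in Section~\ref{sec:reg}. Constants $C,c>0$,
and those implicit in the symbol $\approx$, may depend on $u$, $L$, $K$, $p$ and $N$. \emph{They depend neither on $A$ nor
on the intervals $I,J$ below.} Points of the upper half-plane are written $z=x+iy$, with $y>0$.

\subsection{A scale function}

Let us set
\[
F=\one_{[0,1]}\big(|\dot u|+|\cdot|^{\alpha-1}*|\dot u|\big)\in\L^p,\qquad
F_A(t)=F(t)+A\big(1+|t|^{-1/p}+|t-1|^{-1/p}\big),
\]
and let $H$ be the Poisson integral of $F_A$. With $\Delta(z,z')=|z-\bar z'|^2/(yy')$, Harnack's inequality and the form
of the Poisson kernel give
\begin{gather}
H\ge A,\qquad H(z)\le\Delta(z,z')H(z'),\qquad\int_{x-y}^{x+y}F_A\le2\pi yH(z),\label{H1}\\
A(1+y^{-1/p})\le H(e+iy)\le CA(1+y^{-1/p})\quad\text{for }e\in\{0,1\}.\label{H2}
\end{gather}
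Let $\rho$ be the supremum of all $1$-Lipschitz functions $\varrho:\R\to[0,\infty)$ such that
\begin{equation}\label{adm}
\varrho(x)^\eps H(x+i\varrho(x))\le1\quad\text{whenever }\varrho(x)>0 .
\end{equation}
We define $Z=\{t\in[0,1]:\rho(t)=0\}$ and $U=[0,1]\setminus Z$.

\begin{lemma}\label{lem:rho}
The function $\rho$ is $1$-Lipschitz, satisfies \eqref{adm}, is at most $A^{-1/\eps}$ and vanishes at $0$ and $1$.
Furthermore,
\begin{equation}\label{low}
y^\eps H(x+iy)\ge c\quad\text{whenever }y\ge\rho(x),
\end{equation}
and $Z$ has upper box dimension at most $1-\eps$.
\end{lemma}

\begin{proof}
The first assertions follow from the continuity of $H$, from $H\ge A$, and from \eqref{H2}, since
$y^\eps+y^{\eps-1/p}>1$.

Let $y\ge\rho(x)$, $h=H(x+iy)$ and $F'=F_A\one_{[x-10y,x+10y]}$. By \eqref{H1}, $\int F'\le Cyh$. The weak type
inequality for the Hardy--Littlewood maximal function gives points $x_-\in[x-3y,x-2y]$ and $x_+\in[x+2y,x+3y]$ at which
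the maximal function of $F'$ is at most $Ch$. Let $\varrho(t)=\dist(t,\R\setminus(x_-,x_+))\le3y$. Over $(x_-,x_+)$, the
graph of $\varrho$ lies in the cones of slope $1$ with vertices $x_\pm$. Hence the Poisson integral of $F'$ is at most
$Ch$ there. The same bound holds for $F_A-F'$, by direct comparison of Poisson kernels. If $y^\eps h$ were small enough,
$\varrho$ would satisfy \eqref{adm}, and then $\rho(x)\ge\varrho(x)\ge2y$, which is false. This proves \eqref{low}.

If $\dist(t,Z)\le y$, then $\rho(t)\le y$, so $H(t+iy)\ge cy^{-\eps}$. Since $\int_0^1H(t+iy)\,dt\le CA$, such
$t\in[0,1]$ form a set of measure at most $CAy^\eps$.
\end{proof}

Let $\WW$ be the family of maximal half-open dyadic intervals $J\subset[0,1)$ with $\inf_J\rho\ge20|J|$. It is a
partition of $U$. We write $x_J$ for the centre of $J$, $z_J=x_J+i|J|$, and $nJ$ for the concentric interval of length
$n|J|$. By maximality,
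\[
20|J|\le\rho\le42|J|\ \text{ on }J,\qquad10|J|\le\rho\le52|J|\ \text{ on }20J .
\]
Lemma~\ref{lem:rho} and \eqref{H1} give $H(z_J)\approx|J|^{-\eps}$. Let $G_J$ be the set of points of $J$ where $F$ is at
most twice its mean over $J$. Then
\begin{equation}\label{GJ}
\int_JF\le C|J|^{1-\eps},\qquad|G_J|\ge|J|/2,\qquad F\le C|J|^{-\eps}\ \text{ on }G_J .
\end{equation}
We denote by $\VV_J$ the set of real Lipschitz functions $v$ on $\R$ that vanish outside $J$ and satisfy
$|\dot v|\le\one_{G_J}$. For $I\in\WW$, we introduce the weight
\[
\Theta_I(t)=\frac{\rho(t)\,|I|^2}{|t-z_I|^3}.
\]
Since $\rho(t)\le C|t-z_I|$, it is bounded. We also have $\Theta_I\approx\Theta_I(x_J)$ on $20J$, and $\Theta_I\approx1$
on $20I$.

\begin{lemma}\label{lem:sum}
We have $\sum_{I\in\WW}|I|^{-\eps}\Theta_I\le C\rho^{-\eps}$ on $U$, and
$\int_U\rho^{-\sigma}\Theta_I\le C|I|^{1-\sigma}$ for $0\le\sigma\le1$.
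\end{lemma}

\begin{proof}
For $t'\in I$, we have $|I|\le|t-z_I|\approx|t-t'|+\rho(t)$. The sum is thus at most
$C\rho(t)\int_\R(|t-t'|+\rho(t))^{-2-\eps}dt'$. The integral is at most $C|I|^2\int_\R|t-z_I|^{-2-\sigma}dt$.
\end{proof}

\subsection{Correction of the nonlocal terms}

For $I\in\WW$, let $\mathcal C_I$ be the set of pairs of functions on $U$ of the form $(K[v]+w_0,K[\dot v]+w_1)$, where
\[
v=\sum_{J\in\WW}\Theta_I(x_J)v_J,\quad v_J\in\VV_J,\qquad
|w_0|\le\rho^{1+\alpha}\Theta_I,\qquad|w_1|\le\rho^\alpha\Theta_I .
\]
The next result says that the distant effect of a perturbation made on $I$ can be cancelled, up to an error that vanishes
on $Z$. The correction changes the derivative only on the sets $G_J$.

\begin{proposition}\label{prop:corr}
There is an integer $m$ such that, for every $I\in\WW$:
\begin{itemize}
\item[(a)] if $\phi\in\W^{1,1}(\R;\R)$ vanishes outside $I$, then
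$\one_{U\setminus10I}\,(K[\phi],K[\dot\phi])\in C|I|^{-1}\|\phi\|_\infty\,\mathcal C_I$;
\item[(b)] if $\chi\in\Cc(\R;\R)$, then $(\chi,\dot\chi)\in C'\|\chi\|_{\CC^m}\,\mathcal C_I$, where $C'$ may depend on
$I$ and $A$.
\end{itemize}
\end{proposition}

We argue by duality. The set $\mathcal C_I$ is convex and symmetric. It is compact for pointwise convergence on $U$,
because $\dot v$ ranges over a weak-$*$ compact subset of $\L^\infty(0,1)$. The continuous linear forms for this topology
are the finite sums $(\psi_0,\psi_1)\mapsto\sum_ic_i\psi_0(t_i)+c_i'\psi_1(t_i)$, with distinct $t_i\in U$ and real
coefficients. We identify such a form with the distribution $g$ given by
$\langle g,\psi\rangle=\sum_ic_i\psi(t_i)+c_i'\dot\psi(t_i)$. Its supremum over $\mathcal C_I$ is
\[
\|g\|=\sum_i\big(|c_i|\rho(t_i)+|c_i'|\big)\rho(t_i)^\alpha\Theta_I(t_i)
+\sum_{J\in\WW}\Theta_I(x_J)\sup_{v\in\VV_J}|\langle g,K[v]\rangle| .
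\]
Let $g^J$ be the part of $g$ carried by the points $t_i\notin10J$, and let $T_J=K^*[g^J]$. The value of the form on the
pair in (a) is $\int T_I\phi$. By the Hahn--Banach theorem, Proposition~\ref{prop:corr} follows from the next estimate.

\begin{proposition}\label{prop:dual}
If $\|g\|\le1$, then $|T_I|\le C|I|^{-2}$ on $I$, and $|\langle g,\chi\rangle|\le C'\|\chi\|_{\CC^m}$ for all
$\chi\in\Cc(\R)$. The constants and $m$ do not depend on $g$.
\end{proposition}

\subsection{Extension to the half-plane}

The assumption $\lambda_1\lambda_2\neq0$ enters here. It allows us to choose $\mu,\nu\in\C$ with
\[
\mu+\nu=1-\alpha,\qquad e^{i\pi(\nu-\mu)}=\lambda_1/\lambda_2,\qquad\re(\nu-\mu)\in\{0,1\}.
\]
In particular, $\re\mu>-1$ and $\re\nu>-1$. For $0\le\arg z\le\pi$, let
\[
\KK(z)=\frac{\lambda_2}{\Gamma(\alpha)}\,z^{-\mu}\bar z^{-\nu}
=\frac{\lambda_2}{\Gamma(\alpha)}\,|z|^{\alpha-1}e^{i(\nu-\mu)\arg z}.
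\]
This function equals $\check k$ on $\R\setminus\{0\}$. With $g$ acting in the variable $t$, we set
\[
f_1(z)=\Big\langle g,\frac{\KK(z-t)}{z-t}\Big\rangle,\qquad
f_2(z)=\Big\langle g,\frac{\KK(z-t)}{\bar z-t}\Big\rangle,\qquad f=(f_1,\overline{f_2}).
\]
Differentiation gives
\begin{equation}\label{sys}
\partial_{\bar z}f_1=-\nu\,\frac{f_2-f_1}{2iy},\qquad\partial_zf_2=-\mu\,\frac{f_2-f_1}{2iy}.
\end{equation}

\begin{lemma}\label{lem:sub}
There is $\theta\in(0,1/4]$, depending only on $\mu$ and $\nu$, such that for every $z$,
\[
\log|f(z)|\le\log3+\frac1{2\pi}\int_0^{2\pi}\log|f(z+\theta ye^{i\varphi})|\,d\varphi .
\]
\end{lemma}

\begin{proof}
Let $D$ be the disc of centre $z$ and radius $\theta y$. By \eqref{sys}, $|\partial_{\bar z}f|\le C|f|/y$ on $D$. Hence
$\partial_{\bar z}f=\mathcal Af$ for a measurable matrix $\mathcal A$ with $\|\mathcal A\|\le C/y$. The Cauchy transform
$\mathcal T$ on $D$ is a right inverse of $\partial_{\bar z}$, and maps $\L^\infty(D)$ to $\CC(\overline D)$ with norm at
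most $4\theta y$. For small $\theta$, the equation $\mathcal M=\mathrm{Id}-\mathcal T(\mathcal M\mathcal A)$ thus has a
continuous solution with $\|\mathcal M-\mathrm{Id}\|\le1/2$. Then $\mathcal Mf$ is holomorphic, so $\log|\mathcal Mf|$ is
subharmonic. We conclude with $\frac12|f|\le|\mathcal Mf|\le\frac32|f|$.
\end{proof}

For an integer $m\ge1$, we measure the size of $g$ near $x$ at scale $y$ by
\[
[g]_z=y^{\alpha-2}\sup\Big\{\Big|\Big\langle g,\psi\Big(\frac{\cdot-x}{y}\Big)\Big\rangle\Big|:
\psi\in\Cc(-1,1),\ \|\psi\|_{\CC^m}\le1\Big\}.
\]
For $z^*=x^*+iy^*$, let $Q(z^*)=\{z:|x-x^*|\le y^*,\ 0<y\le y^*\}$.

\begin{lemma}\label{lem:trace}
We have $[g]_{z^*}\le C_m\sup_{z\in Q(z^*)}(y/y^*)^m|f(z)|$.
\end{lemma}

\begin{proof}
By translation and scaling, we may assume that $z^*=i$ and that the supremum is $1$. For $\psi\in\Cc(-1,1)$, consider the
integrals at height $y$
\[
P_1(y)=\int(f_2-f_1)\psi\,dx,\qquad P_2(y)=\int(\mu f_1+\nu f_2)\psi\,dx .
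\]
From \eqref{sys},
\[
(y^{1-\alpha}P_1)'=iy^{1-\alpha}\int(f_1+f_2)\psi'\,dx,\qquad P_2'=-i\int(\mu f_1-\nu f_2)\psi'\,dx .
\]
Suppose that $|\int f_1\psi|+|\int f_2\psi|\le C\|\psi\|_{\CC^{m-j}}\,y^{-j}$ for all $\psi$ and all $y\le1$. This is true
for $j=m$. If $j\ge2$, integrating the two identities from $y$ to $1$ gives the same statement for $j-1$, because
$\mu+\nu\neq0$. The statement thus holds for $j=1$. One more integration gives $|y^{1-\alpha}P_1|\le C\|\psi\|_{\CC^m}$.

Now $y^{1-\alpha}(f_2-f_1)$ is the convolution of $g$ with $y^{-1}P(\cdot/y)$, where $P(t)=2i\KK(t+i)/(1+t^2)$ is
integrable. Hence $y^{1-\alpha}P_1\to\langle g,\psi\rangle\int P$ as $y\to0$. The substitution $t=\cot\varphi$ shows that
$\int P$ is a nonzero multiple of
\[
\int_0^\pi(\sin\varphi)^{\mu+\nu}e^{i(\nu-\mu)\varphi}\,d\varphi
=\frac{\pi e^{i\pi(\nu-\mu)/2}\,\Gamma(2-\alpha)}{2^{1-\alpha}\,\Gamma(1+\mu)\Gamma(1+\nu)}\neq0,
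\]
see \cite[5.12.6]{dlmf}.
\end{proof}

We also need an elementary fact about holomorphic functions.

\begin{lemma}\label{lem:hol}
For $n\ge0$ and $\eta>0$, there is $C_{n,\eta}$ with the following property. If $J\in\WW$ and $T$ is holomorphic on
$\{|\zeta-x_J|<4|J|\}$ and real on the real axis, then
\[
\sup_{|\zeta-x_J|\le2|J|}|T|\le\eta|J|^{n+1}\sup_{|\zeta-x_J|<4|J|}|T^{(n+1)}|
+C_{n,\eta}|J|^{-2}\sup_{v\in\VV_J}\Big|\int Tv\Big| .
\]
\end{lemma}

\begin{proof}
Rescale $J$ to $[-\frac12,\frac12]$. If no constant works, there are sets $G_l\subset J$ of measure at least $\frac12$ and
functions $T_l$ such that $\sup_{|\zeta|\le2}|T_l|=1$, $|T_l^{(n+1)}|\le1/\eta$, and the last supremum tends to $0$. Let
$S_l$ be the primitive of $T_l$ with $\int_{G_l}S_l=0$, so that $|S_l|\le1$ on $J$. Testing with $\dot v=S_l\one_{G_l}$
gives $\int_{G_l}S_l^2\to0$.

The $T_l$ are uniformly bounded on $\{|\zeta|<4\}$ by Taylor's formula. Along a subsequence, $S_l$ converges locally
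uniformly to a nonconstant holomorphic function $S$, and $\one_{G_l}$ converges weakly-$*$ to some $w\ge0$ with
$\int w\ge\frac12$. Then $\int wS^2=0$, which is impossible.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:dual}}

Let $c_\theta=-\frac1{2\pi}\int_0^{2\pi}\log(1+\theta\sin\varphi)\,d\varphi>0$. We fix $q$ such that
$(q\eps-4)c_\theta>\log3$, and we compare $|f|$ with
\[
\Omega(z)=|I|^{-2}\,|z-\bar z_I|^3\,y^{-4}\,\big(y^\eps H(z)\big)^q .
\]
This weight has four properties.
\begin{itemize}
\item[($\Omega$1)] $\Omega(z)\le\Delta(z,z')^s\Omega(z')$ for a fixed integer $s$. This follows from \eqref{H1}, from
$y/y'\le\Delta$, and from $|z-\bar z_I|\le2\Delta|z'-\bar z_I|$.
\item[($\Omega$2)] $\Omega(z_J)\approx|J|^{-3}/\Theta_I(x_J)$ for $J\in\WW$, since $H(z_J)\approx|J|^{-\eps}$.
\item[($\Omega$3)] $\Omega(e+iy')\le C(y/y')\Omega(e+iy)$ for $e\in\{0,1\}$ and $y\le y'\le4$. This follows from
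\eqref{H2}, because $\eps<1/p$ and $|e+iy-\bar z_I|/y$ decreases with $y$.
\item[($\Omega$4)] The mean of $\log\Omega$ on the circle of centre $z$ and radius $\theta y$ is less than
$\log\Omega(z)-\log3$. Indeed, $\log|z-\bar z_I|$ is harmonic, $\log H$ is superharmonic, and the power of $y$ contributes
$-(q\eps-4)c_\theta$.
\end{itemize}
Let $m=s+4$ and
\[
B=\sup\big\{[g]_z/\Omega(z):\ x\in[0,1],\ \rho(x)\le y\le4,\ y>0\big\}.
\]
This number is finite, since $[g]_z=0$ in this range when $2y<\min_i\rho(t_i)$. We shall prove that $B\le C$.

Two estimates will be used repeatedly. First, $\|g\|\le1$ and ($\Omega$2) give
\begin{equation}\label{data}
\sum_{t_i\in20J}\big(|c_i||J|+|c_i'|\big)\le C|J|^{3-\alpha}\Omega(z_J),\qquad
\sup_{v\in\VV_J}|\langle g,K[v]\rangle|\le C|J|^3\Omega(z_J).
\end{equation}
Second, let $x\in[0,1]$, $0<r\le2$ and $r\ge\rho(x)$. Let $\psi$ be smooth with
$|\psi^{(j)}(t)|\le(r+|t-x|)^{\alpha-2-n-j}$ for $0\le j\le m$. A dyadic partition of unity centred at $x$ gives
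\begin{equation}\label{dyad}
|\langle g,\psi\rangle|\le C_nB\sum_{R=2^lr\le4,\ l\ge0}R^{-n}\,\Omega(x+iR).
\end{equation}

\smallskip\noindent\emph{Step 1: estimates above the intervals $J$.} We claim that for each $\eta\in(0,1)$ there is
$C_\eta$ such that
\begin{align}
|T_J(\zeta)|&\le(\eta B+C_\eta)\,|J|\,\Omega(z_J)&&\text{for }|\zeta-x_J|\le2|J|,\label{s1a}\\
|f(z)|&\le(\eta B+C_\eta)\,(|J|/y)^3\,\Omega(z_J)&&\text{for }x\in J,\ y\le|J|.\label{s1b}
\end{align}
The function $T_J$ extends holomorphically to $\{|\zeta-x_J|<5|J|\}$. Write $g^J=(1-\chi)g+\chi g^J$, where $\chi$ is a
smooth cutoff at scale $|J|$, equal to $1$ near $10J$ and supported in $20J$. Take $n=s+1$. We apply \eqref{dyad}, with
$x=x_J$ and $r=\rho(x_J)$, to the first term, and \eqref{data} to the second. With ($\Omega$1), this gives
\[
|T_J^{(n+1)}(\zeta)|\le C(B+1)|J|^{-n}\Omega(z_J)\quad\text{for }|\zeta-x_J|<4|J| .
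\]
For $v\in\VV_J$, we have $|K[v]|\le C|J|^{1+\alpha}$ and $|K[\dot v]|\le C|J|^\alpha$. Hence \eqref{data} yields
$|\int T_Jv|=|\langle g^J,K[v]\rangle|\le C|J|^3\Omega(z_J)$. Lemma~\ref{lem:hol} now proves \eqref{s1a}.

By \eqref{data}, the contribution of $g-g^J$ to $f(z)$ is at most $C(|J|/y)^3\Omega(z_J)$. For real $t$ with $|t|>y$, we
have
\[
\frac{\KK(t+iy)}{t\pm iy}
=\frac{\check k(t)}{t}\,\frac{(1+iy/t)^{-\mu}(1-iy/t)^{-\nu}}{1\pm iy/t}
=\sum_{j\ge0}\frac{d_j^\pm\,y^j\,\check k^{(j+1)}(t)}{(\alpha-1)\cdots(\alpha-1-j)},
\]
with $|d_j^\pm|\le C(5/4)^j$. The contribution of $g^J$ is given by the same series with $T_J^{(j+1)}(x)$ in place of
$\check k^{(j+1)}(t)$. The denominators have modulus at least $(1-\alpha)j!$. Cauchy's inequalities on the disc of centre
$x$ and radius $3|J|/2$ bound the series by $C|J|^{-1}\sup_{|\zeta-x_J|\le2|J|}|T_J|$. Since $\eta$ is arbitrary,
\eqref{s1b} follows.

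\smallskip\noindent\emph{Step 2: an estimate outside $[0,1]$.} Let $\delta(x)=\dist(x,[0,1])$. We claim that
\begin{equation}\label{s2}
|f(z)|\le CB\,\Omega(x+i\delta(x))\quad\text{for }0<y\le\delta(x).
\end{equation}
Suppose that $\delta=\delta(x)\le2$, and let $e\in\{0,1\}$ be the endpoint nearest to $x$. Cut off the kernels defining $f$
at distance $\delta/2$ from $[0,1]$, and apply \eqref{dyad} with centre $e$, $r=\delta$ and $n=0$. By ($\Omega$3) and
($\Omega$1), the sum is at most $C\Omega(e+i\delta)\le C\Omega(x+i\delta)$. If $\delta>2$, then
$|f(z)|\le C[g]_{4i}\le CB\Omega(4i)\le CBA^q|I|^{-2}\le CB\Omega(x+i\delta)$.

\smallskip
If $\eta B<C_\eta$ for the constant $\eta$ chosen in Step 4, then $B\le C$, as desired. We therefore assume
$\eta B\ge C_\eta$ and seek a contradiction. The factor $\eta B+C_\eta$ in \eqref{s1b} may then be replaced by $2\eta B$.

\smallskip\noindent\emph{Step 3: a maximum principle.} Let $\omega$ be the Poisson integral of $\one_{[0,1]}$, and let
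$0<\kappa\le1/2$. Define $\rho_\kappa=\rho/100$ on $[0,1]$ and $\rho_\kappa=\kappa\delta$ elsewhere, and let
$\RR_\kappa=\{z:y\ge\rho_\kappa(x)\}$. We claim that, for $\vartheta\in\{\eta,1\}$,
\begin{equation}\label{s3}
|f|\le C_\kappa B\,\vartheta^{\,\omega-\kappa}\,\Omega\quad\text{on }\RR_\kappa,
\end{equation}
where $C_\kappa$ does not depend on $\eta$.

Consider the quotient $|f|/(\vartheta^{\omega-\kappa}\Omega)$ on $\RR_\kappa$. It tends to $0$ at infinity. It also tends
to $0$ as $y\to0$: then $x$ approaches $Z$, near which $f$ is bounded, while $\Omega\to\infty$ by \eqref{low} and
\eqref{H1}. Unless it vanishes identically, it attains a positive maximum at some point $z$. If $y\ge2\rho_\kappa(x)$, the
circle of centre $z$ and radius $\theta y$ lies in $\RR_\kappa$. Since $\omega$ is harmonic, Lemma~\ref{lem:sub} and
($\Omega$4) then contradict maximality. Thus $\rho_\kappa(x)\le y<2\rho_\kappa(x)$, and two cases remain.
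\begin{itemize}
\item If $x\in[0,1]$, then $x$ belongs to some $J\in\WW$, and $|J|/5\le y\le|J|$. By \eqref{s1b},
$|f(z)|\le C\eta B\Omega(z)$. Moreover, $\eta\le\vartheta^{\omega-\kappa}$.
\item If $x\notin[0,1]$, then $|f(z)|\le C_\kappa B\Omega(z)$ by \eqref{s2} and ($\Omega$1). Moreover,
$\omega(z)\le y/(\pi\delta(x))\le\kappa$, so that $\vartheta^{\omega-\kappa}\ge1$.
\end{itemize}
This proves \eqref{s3}.

\smallskip\noindent\emph{Step 4: absorption.} Let $z^*$ be one of the points in the definition of $B$, and let
$z\in Q(z^*)$. Then $\delta(x)\le y^*$. If $x\in J\in\WW$, then also $|J|\le y^*$. The point $z$ is covered by
\eqref{s1b}, by \eqref{s2}, or by \eqref{s3} with $\kappa=1/2$ and $\vartheta=1$. In each case, ($\Omega$1) gives
\begin{equation}\label{s4}
|f(z)|\le CB\,(y^*/y)^{s+3}\,\Omega(z^*).
\end{equation}
Now let $\kappa\le1/128$, and suppose that $y\ge128\kappa y^*$. The set $[0,1]\cap[x^*-y^*,x^*+y^*]$ has length at least
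$y^*/4$, so $\omega(z)\ge y/(20\pi y^*)\ge2\kappa$. Either $z\in\RR_\kappa$, and we use \eqref{s3} with $\vartheta=\eta$,
or \eqref{s1b} applies. In both cases, $|f(z)|\le C_\kappa\eta^\kappa B\Omega(z^*)$. Using \eqref{s4} when
$y<128\kappa y^*$, we deduce from Lemma~\ref{lem:trace} that
\[
B\le(C\kappa+C_\kappa\eta^\kappa)B .
\]
Choosing first $\kappa$ and then $\eta$ small gives the contradiction. Hence $B\le C$.

\smallskip
Finally, \eqref{s1a} with $J=I$ gives $|T_I|\le C|I|^{-2}$ on $I$. The bound $[g]_{4i}\le B\Omega(4i)$ gives the second
assertion of Proposition~\ref{prop:dual}.\qed

\section{Partial regularity and a necessary optimality condition}\label{sec:reg}

We now prove Theorem~\ref{thm:two}. Let $u$ be a minimizer. The set $Z$ is the one of Lemma~\ref{lem:rho}, for a large
value of $A$. Recall that $|I|\le\rho\le A^{-1/\eps}\le1$ on each $I\in\WW$. Proposition~\ref{prop:corr} is applied to each
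of the $d$ components.

\subsection{Local Lipschitz continuity}

Let $\eps'=\alpha/N$, so that $\eps<\eps'$ and $(p-1)\eps'=2N\eps$. For $I\in\WW$, let us set
\[
S_I=\{t\in I:|\dot u(t)|>|I|^{-\eps'}\},\qquad E_I=\int_{S_I}|\dot u| .
\]
By \eqref{GJ}, $E_I\le C|I|^{1-\eps}$, and $S_I\cap G_I=\emptyset$ if $A$ is large. Furthermore,
\begin{equation}\label{gain}
|S_I|\le E_I,\qquad\int_{S_I}|\dot u|^p\ge|I|^{-2N\eps}E_I .
\end{equation}
In particular, $\sum_I|I|^{-2N\eps}E_I<\infty$. We shall show that all the $E_I$ vanish.

\smallskip\noindent\emph{The competitor.} Let $\phi_I$ vanish outside $I$ and have derivative
\[
\dot\phi_I=-\dot u\,\one_{S_I}+\frac{\one_{G_I}}{|G_I|}\int_{S_I}\dot u .
\]
Then $\|\phi_I\|_\infty\le\|\dot\phi_I\|_{\L^1}\le2E_I$. Write $S=\bigcup S_I$, $G=\bigcup G_I$ and
$\Sigma_I=E_I|I|^{-1}\Theta_I$. Proposition~\ref{prop:corr}(a) gives a Lipschitz function $v_I$, zero at $0$ and $1$, such
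that
\begin{gather*}
|v_I|\le C\rho\Sigma_I,\qquad|\dot v_I|\le C\Sigma_I\one_G,\\
\big|K[v_I]+\one_{U\setminus10I}K[\phi_I]\big|+\big|K[\dot v_I]+\one_{U\setminus10I}K[\dot\phi_I]\big|
\le C\rho^\alpha\Sigma_I .
\end{gather*}
By Lemma~\ref{lem:sum}, the function $\Sigma=\sum_I\Sigma_I$ satisfies
\begin{equation}\label{Sigma}
\Sigma\le C\rho^{-\eps},\qquad\int_U\rho^{-\sigma}\Sigma\le C\sum_I|I|^{-\sigma}E_I\quad(0\le\sigma\le1).
\end{equation}
Hence $\psi=\sum_I(\phi_I+v_I)$ converges in $\W^{1,1}$, vanishes at $0$ and $1$, and satisfies $\|\psi\|_\infty\le C$. Let
$\tilde u=u+\psi$. Then:
\begin{itemize}
\item on $S$, we have $\dot{\tilde u}=0$;
\item on $G$, we have $|\dot\psi|\le C\Sigma$ and $|\dot{\tilde u}|\le C\rho^{-\eps}$;
\item elsewhere, we have $\dot\psi=0$ and $|\dot{\tilde u}|\le C\rho^{-\eps'}$.
\end{itemize}

\smallskip\noindent\emph{The other variables.} Let $\mathcal D=|\psi|+|K[\psi]|+|K[\dot\psi]|$. Then
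\[
\mathcal D\le C\rho^\alpha\Sigma+\sum_I\one_{10I}\big(|K[\phi_I]|+|K[\dot\phi_I]|\big),
\]
and the term of index $I$ has integral at most $C|I|^\alpha E_I$. Therefore
\begin{equation}\label{D}
\int_U\rho^{-\alpha}\mathcal D\le C\sum_IE_I .
\end{equation}
We also claim that
\begin{equation}\label{Ku}
|K[\dot{\tilde u}]|\le C\rho^{-\eps}\quad\text{almost everywhere on }U .
\end{equation}
Let $t\in J\in\WW$ and $w=\dot u+\sum_{I:\,t\in10I}\dot\phi_I$. Then $K[\dot{\tilde u}](t)$ and $K[w](t)$ differ by at most
$C\rho(t)^\alpha\Sigma(t)$. The intervals $I$ with $t\in10I$ have length comparable to $|J|$, and they cover
$[t-|J|,t+|J|]$. On them $|w|\le C|J|^{-\eps'}$, so they contribute at most $C|J|^{\alpha-\eps'}\le C$ to $K[w](t)$. At any
other point $\tau$, we have $w(\tau)=\dot u(\tau)$ and $|t'-\tau|\le2|t-\tau|$ for $t'\in G_J$. These points contribute at
most $CF(t')\le C|J|^{-\eps}$. This proves \eqref{Ku}.

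\smallskip\noindent\emph{The energy.} Let $X=(u,K[u],\dot u,K[\dot u])$, and define $\tilde X$ from $\tilde u$ in the same
way. If $L(\cdot,t)$ and its gradient are bounded by $\Lambda$ on the unit ball around $\tilde X$, then
\[
L(\tilde X,t)-L(X,t)\le\Lambda|\tilde X-X| .
\]
Indeed, this is the mean value inequality if $|\tilde X-X|\le1$, and it follows from $L\ge0$ otherwise. Using (H1), (H2),
\eqref{Ku} and $N\eps'=\alpha$, we obtain
\[
L(\tilde X,t)-L(X,t)\le
\begin{cases}
C\rho^{-N\eps}-c_0|\dot u|^p&\text{on }S,\\
C\rho^{-N\eps}(\Sigma+\mathcal D)&\text{on }G,\\
C\rho^{-\alpha}\mathcal D&\text{elsewhere.}
\end{cases}
\]
Since $N\eps<\alpha$, inequalities \eqref{gain}, \eqref{Sigma} and \eqref{D} give
\[
\LL(\tilde u)-\LL(u)\le\sum_IE_I\big(C|I|^{-N\eps}-c_0|I|^{-2N\eps}\big).
\]
In particular, $\LL(\tilde u)<\infty$. By (H1), $\tilde u\in\W^{1,p}$, so the left-hand side is nonnegative. We now fix $A$
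so large that every bracket is negative. Then all the $E_I$ vanish and $\tilde u=u$. Consequently,
\begin{equation}\label{lip}
|\dot u|+|K[\dot u]|\le C\rho^{-\alpha/N}\quad\text{almost everywhere on }U .
\end{equation}
This proves Theorem~\ref{thm:two}(i).

\subsection{The Euler--Lagrange equation}

Let $\chi\in\CC^\infty(\R;\R^d)$. We say that a Lipschitz function $v:[0,1]\to\R^d$ is \emph{adapted to $\chi$} if
\[
\rho^{-1}\big(|v|+|\dot v|+|\chi+K[v]|+|\dot\chi+K[\dot v]|\big)\in\L^\infty(U).
\]
Such a function vanishes at $0$ and $1$. Proposition~\ref{prop:corr}(b), used with one fixed $I$, provides an adapted $v$.
For compactly supported $\chi$, it also bounds the above $\L^\infty$ norm by a fixed multiple of $\|\chi\|_{\CC^m}$. Let us
define
\[
\langle\mathfrak g,\chi\rangle=\int_0^1\partial_1L\cdot v+\partial_2L\cdot(\chi+K[v])
+\partial_3L\cdot\dot v+\partial_4L\cdot(\dot\chi+K[\dot v])\;dt .
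\]
By (H2) and \eqref{lip}, $|\partial_iL|\le C\rho^{-\alpha}$ on the unit ball around $X(t)$, so the integral converges.

The definition does not depend on $v$. Indeed, the difference $\psi$ of two choices is adapted to $0$. By the same bound
and dominated convergence, $h\mapsto\LL(u+h\psi)$ can be differentiated under the integral sign at $h=0$. The derivative
vanishes by minimality.

Thus $\mathfrak g$ is a distribution of order at most $m$. If $\chi$ is supported outside $[0,1]$, or if $\chi\in\Cc(U)$,
we may take $v=0$. This shows that $\mathfrak g$ is supported in $[0,1]$ and equals $\partial_2L-\frac{d}{dt}\partial_4L$
on $U$. Finally, for $\phi\in\Cc(U)$, the function $-\phi$ is adapted to $k*\phi$. Hence
\[
\langle K^*[\mathfrak g],\phi\rangle=-\int_0^1\big(\partial_1L\cdot\phi+\partial_3L\cdot\dot\phi\big)\,dt ,
\]
which proves Theorem~\ref{thm:two}(ii).

\subsection{Smoothness}

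Let $\chi\in\Cc(U)$ equal $1$ on an open interval $V$. Since $\check k$ is smooth away from $0$, equation \eqref{el} shows
that
\begin{equation}\label{loc}
\frac{d}{dt}\big(\partial_3L+K^*[\chi\partial_4L]\big)-\partial_1L-K^*[\chi\partial_2L]\in\CC^\infty(V).
\end{equation}
Fix an irrational $\beta\in(0,\alpha)$. Let $\mathcal H_0=\L^\infty_{\rm loc}(U)$, and for $j\ge1$ let $\mathcal H_j$ be
the local H\"older space of order $j\beta$ on $U$. Fractional integrals of order $\alpha$ map
$\L^1(0,1)\cap\mathcal H_j$ into $\mathcal H_{j+1}$, see \cite{skm}.

Suppose that $\dot u\in\mathcal H_j$, which is true for $j=0$. Then $u$, $K[u]$ and $K[\dot u]$ belong to
$\mathcal H_{j+1}$, and all the $\partial_iL$ belong to $\mathcal H_j$. By \eqref{loc}, $\partial_3L\in\mathcal H_{j+1}$.
By (H1) and (H3), the map $x_3\mapsto\partial_3L$ is a diffeomorphism of $\R^d$, whose inverse is smooth in all variables.
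Hence $\dot u\in\mathcal H_{j+1}$. Theorem~\ref{thm:two}(iii) follows by induction.\qed

\section{Thin uniqueness sets for the Riemann--Liouville integral}\label{sec:uniq}

This section proves Theorem~\ref{thm:uniq}. It is independent of Sections~\ref{sec:var} and \ref{sec:reg}, whose notation
we no longer use.

Let $v$ be a bounded measurable function on $\R$ with compact support, normalized so that
$\int|v(s)||x-s|^{\alpha-1}ds\le1$ for all $x\in\R$. For $\tau\in\R$, the function
\[
G_\tau(z)=\int_{-\infty}^\tau v(s)(z-s)^{\alpha-1}\,ds
\]
is holomorphic on $\C\setminus(-\infty,\tau]$ and bounded by $1$. For $r>0$, let $S(\tau,r)\in[0,\infty]$ be the largest
number $S$ such that
\begin{align*}
|G_\tau(z)|&\le e^{-S}&&\text{for }z\in\tau+r\big([4,5]+i[-4,4]\big),\\
|G_{\tau+r}(z)-G_\tau(z)|&\le e^{-S}&&\text{for }|z-\tau|\ge4r,\ z\notin(-\infty,\tau].
\end{align*}

\subsection{A gain of smallness between two scales}

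Consider the harmonic measure of $[5,6]$ in the domain $(\{|z|>2\}\cup\{\infty\})\setminus[5,6]$, extended by $1$ on the
segment. Let $c_1\in(0,1)$ be its minimum on $\{|z|\ge4\}\cup\{\infty\}$. For $0<\eta<1$, set
\[
\psi(t)=\frac1{1+\dist(t,\Z)/\eta},\qquad\kappa=\frac{c_1\sqrt\eta}{10},\qquad\delta=\frac\kappa{19}.
\]
Since $\int_0^1\psi=2\eta\log(1+\frac1{2\eta})$, we can and do fix $\eta$ such that
\begin{equation}\label{mean}
\int_0^1\psi\le\kappa/2 .
\end{equation}
The next lemma shows that a profile of smallness $n\psi$ at one scale produces the gain $n\kappa$ at the next scale. By
\eqref{mean}, this gain exceeds the mean of the profile.

\begin{lemma}\label{lem:step}
For every sufficiently large integer $b$, there is $n_0>0$ with the following property. Let $R>0$, $r=R/b$,
$\tau\in R\Z$, $m\in\R$ and $n\ge n_0$. If
\[
S(t,r)\ge m+n\psi(t/R)-n\delta\,(1+|t-\tau|/R)^{1/4}\quad\text{for all }t\in r\Z,
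\]
then $S(\tau,R)\ge m+n\kappa$.
\end{lemma}

\begin{proof}
Replacing $v$ by $R^\alpha v(\tau+R\,\cdot)$, we may assume that $\tau=0$ and $R=1$. We first estimate $G_0$, using only
the weaker hypothesis with $2\delta$ in place of $\delta$.

Let $z=x+iy$ lie on the boundary of the half-strip $\Pi=\{x\le4r,\ |y|\le4r\}$. Choose $t\in r\Z$ with $t\le0$ and
$x-t\in[4r,5r]$, taking $t=0$ if $x=4r$. Then
\[
G_0(z)=G_t(z)+\sum_{t'\in r\Z,\ t\le t'<0}\big(G_{t'+r}(z)-G_{t'}(z)\big).
\]
There are at most $b|x|+6$ terms, and the hypothesis applies to each of them. With $\xi=|x|+5r$, we get
\[
-\log|G_0(z)|\ge m+\frac n{1+\xi/\eta}-2n\delta(1+\xi)^{1/4}-\log(b|x|+6).
\]
Let us introduce two harmonic functions on $\C\setminus(-\infty,0]$:
\[
P(z)=\re\frac1{1+\sqrt{z/\eta}},\qquad Q(z)=1+\re z^{1/4}\ge1+|z|^{1/4}/\sqrt2 .
\]
The function $P$ extends to a uniformly continuous function on $\C$, and $P(-\xi)=(1+\xi/\eta)^{-1}$. Since
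$|z+\xi|\le14r$, for large $b$ we have $P(-\xi)\ge P(z)-\delta$ and $(1+\xi)^{1/4}\le2Q(z)$. For large $n_0$, we also have
$\log(b|x|+6)\le n\delta Q(z)$. Therefore
\[
\log|G_0|+m+nP-6n\delta Q\le0
\]
on $\partial\Pi$. The left-hand side is subharmonic outside $\Pi$ and tends to $-\infty$ at infinity, so the inequality
holds outside $\Pi$. On the rectangle $[4,6]+i[-4,4]$, we have $P\ge\sqrt\eta/5$ and $Q\le3$. On this rectangle,
\begin{equation}\label{rect}
|G_0(z)|\le\exp\big(-m-n\sqrt\eta/5+18n\delta\big)\le e^{-m-n\kappa}.
\end{equation}
The weaker hypothesis also holds with centre $\tau=1$. Hence \eqref{rect} holds for $G_1(1+z)$ as well.

Next, the function $Y(z)=\int_0^1v(s)(1-s/z)^{\alpha-1}ds$ is holomorphic on $\{|z|>1\}\cup\{\infty\}$. Off the negative
axis, it equals $z^{1-\alpha}(G_1-G_0)$. Summing $b$ increments gives $|Y|\le2be^{-m+2n\delta}$ on $\{|z|=2\}$. On $[5,6]$,
\eqref{rect} gives $|Y|\le12\exp(-m-n\sqrt\eta/5+18n\delta)$. By the two-constants theorem,
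\[
\log|Y(z)|\le-m+18n\delta+\log(12b)-2n\kappa\quad\text{for }|z|\ge4 .
\]
If $n_0\delta\ge\log(12b)$, this is at most $-m-n\kappa$. Since $|G_1-G_0|\le|Y|$ there, the lemma follows.
\end{proof}

\subsection{Construction of a thin set}

For an odd integer $b$, for $j\ge0$ and for $x\ge0$, let us set
\[
h_j(t)=\max(1-|t|/b,\,-1)+\sum_{i=0}^{j-1}\big(\psi(b^it)-\kappa\big),\qquad
\omega(x)=\sum_{l\ge1}\min(2,\,xb^{-l}/\eta).
\]
Since $\psi$ is $(1/\eta)$-Lipschitz,
\begin{equation}\label{osc}
|h_j(t)-h_j(t')|\le\omega(b^j|t-t'|).
\end{equation}
For $b\ge\max(3,1/\eta)$, we have $\omega(x)\le4+2\log(1+x)$. We also have
$\omega(x)\le2x^{1/8}\sum_{l\ge1}(b^l\eta)^{-1/8}$, and this last sum tends to $0$ as $b\to\infty$. Let
$\gamma=\delta/2<1/16$. We can therefore fix an odd $b\ge4/(\kappa\eta)$ such that Lemma~\ref{lem:step} applies and
\begin{equation}\label{bchoice}
\omega(1+2x)\,e^{\gamma(1+\omega(1+2x))}\le\tfrac\delta2(1+x)^{1/4}\quad\text{for all }x\ge0 .
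\end{equation}
In particular, $\omega(1)\le1$. This choice also fixes $n_0$.

A \emph{cell of level $j$} is an interval $b^{-j}[l-\frac12,l+\frac12]$, $l\in\Z$, contained in
$I_*=[-2b-\frac12,2b+\frac12]$. Since $b$ is odd, each cell is the union of $b$ cells of the next level. We call a cell of
level $j$ \emph{low} if $h_j\le-1$ on it, and \emph{stopped} if it is a maximal low cell. Let $Z_0$ be the complement in
$I_*$ of the interiors of the stopped cells.

\begin{lemma}\label{lem:Z0}
The compact set $Z_0$ is thin and contains $0$. If $e$ is an endpoint of a component of $\R\setminus Z_0$ of length at
least $b^{-j}$, then $h_j(e)\le-1$.
\end{lemma}

\begin{proof}
We have $h_j(0)\ge1$ for all $j$, so $0\in Z_0$. A point $e$ as in the statement is an endpoint of a stopped cell of level
$i\le j$, or an endpoint of $I_*$, in which case we set $i=0$. Then $h_i(e)\le-1$, and $b^le\in\Z+\frac12$ for all
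$l\ge i$. Since $\psi(\frac12)=\min\psi<\kappa$, we get $h_j(e)\le-1$.

Let $U_j$ be the union of the cells of level $j$ that are contained in no stopped cell. By \eqref{osc}, $h_j\ge-2$ on
$U_j$. Hence $\sum_{i<j}\psi(b^it)\ge j\kappa-3$ there. On a cell of level $0$, write $t=l+\sum_{i\ge1}a_ib^{-i}$ with
integer digits $|a_i|\le(b-1)/2$. These digits are independent and uniformly distributed for the Lebesgue measure. We have
\[
|\psi(b^it)-\psi(a_{i+1}/b)|\le\frac1{2b\eta}\le\frac\kappa8 .
\]
By \eqref{mean}, the variables $\psi(a_i/b)\in[0,1]$ have mean at most $5\kappa/8$. On $U_j$, the sum of the first $j$ of
them is at least $7\kappa j/8-3$. Hoeffding's inequality gives $|U_j|\le C\theta^j$ for some $\theta\in(1/b,1)$.

It follows that there are at most $C(b\theta)^i$ stopped cells of level $i$. The set $Z_0$ is covered by $U_j$ and by the
endpoints of the stopped cells of level at most $j$. It is thus covered by $C(b\theta)^j$ intervals of length $b^{-j}$, so
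it is thin.
\end{proof}

\subsection{Unique continuation}

Let us fix an integer $N_0>n_0/\log b$.

\begin{proposition}\label{prop:uniq}
Let $w(t)=\int_{-\infty}^tv(s)(t-s)^{\alpha-1}ds$. If $|v|+|w|\le C\dist(\cdot,Z_0)^{N_0}$ on $\R$, then $v=0$ almost
everywhere on $(-\infty,0)$.
\end{proposition}

\begin{proof}
Let $T>0$ be arbitrary, and let $\Phi(h)=n_0h+T(1-e^{-\gamma h})$. This function is increasing, with $\Phi(0)=0$ and
$\Phi'\ge n_0$. We prove by downward induction on $j\ge0$ that
\begin{equation}\label{ind}
S(\tau,b^{-j})\ge\Phi(h_j(\tau))\quad\text{for all }\tau\in b^{-j}\Z\text{ with }\dist(\tau,Z_0)\le b^{-j}.
\end{equation}

\smallskip\noindent\emph{Large values of $j$.} Let $r=b^{-j}$, and let $e\in Z_0$ satisfy $|\tau-e|\le r$. Since
$|v(s)|\le C|s-e|^{N_0}$, the derivative $G_e^{(N_0)}$ is bounded on $\{\re z>e\}$, uniformly in $e$. On this half-plane,
$G_e$ is therefore a polynomial of degree less than $N_0$ plus $O(|z-e|^{N_0})$. For real $x$ decreasing to $e$,
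\[
G_e(x)=w(x)-\int_e^xv(s)(x-s)^{\alpha-1}ds=O\big((x-e)^{N_0}\big),
\]
so the polynomial is zero. Moreover, $G_\tau-G_e$ and $G_{\tau+r}-G_\tau$ are uniformly $O(r^{N_0})$. Hence
$S(\tau,r)\ge N_0j\log b-C$. Since $\Phi(h_j)\le n_0(j+1)+T$, \eqref{ind} holds for all large $j$.

\smallskip\noindent\emph{From $j+1$ to $j$.} Let $R=b^{-j}$, $r=R/b$, and let $\tau$ be as in \eqref{ind}. Set
$h=h_j(\tau)$ and $n=\Phi'(h)$. For $t\in r\Z$, write
\[
x=|t-\tau|/R,\qquad a=\psi(t/R)-\kappa\in[-1,1],\qquad\omega_t=\omega(1+2x).
\]
We claim that $S(t,r)\ge\Phi(h+a-\omega_t)$. If $\dist(t,Z_0)\le r$, this follows from the induction hypothesis and
\eqref{osc}, since $h_{j+1}(t)=h_j(t)+a$.

Otherwise, $t$ lies in a component of $\R\setminus Z_0$ longer than $2r$, hence of length at least $R$. Its endpoint $e$
nearest to $t$ satisfies $|e-t|=\dist(t,Z_0)\le(1+x)R$, so $|e-\tau|\le(1+2x)R$. By Lemma~\ref{lem:Z0} and \eqref{osc},
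$h\le-1+\omega_t$. Then $\Phi(h+a-\omega_t)\le0\le S(t,r)$, and the claim holds again.

Let $\varphi(y)=(1-e^{-\gamma y})/\gamma$. Since $y\ge\varphi(y)$, we have $\Phi(h+y)\ge\Phi(h)+n\varphi(y)$ for all real
$y$. Furthermore, $\varphi(a)\ge a-\gamma$ and $\varphi(a)-\varphi(a-\omega_t)\le\omega_te^{\gamma(1+\omega_t)}$. With
\eqref{bchoice}, we obtain
\[
S(t,r)\ge\Phi(h)-n\kappa+n\psi(t/R)-n\delta(1+x)^{1/4}.
\]
Lemma~\ref{lem:step} gives $S(\tau,R)\ge\Phi(h)$, which completes the induction.

\smallskip
For $j=0$ and $\tau=0$, \eqref{ind} gives $S(0,1)\ge T(1-e^{-\gamma})$. Since $T$ is arbitrary, $G_0$ vanishes on a
rectangle, hence identically. Its expansion at infinity shows that all moments of $v\one_{(-\infty,0)}$ vanish. This
compactly supported function is therefore zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uniq}]
Let $A_l(t)=1-2^{-l}+2^{-l}t/(8b)$. Choose $l_0$ such that $A_l(I_*)\subset(c,1)$ for $l\ge l_0$, and set
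$Z_1=\{1\}\cup\bigcup_{l\ge l_0}A_l(Z_0)$. This compact set is thin. Indeed, there is $\eps\in(0,1)$ such that the
$r$-neighbourhood of $A_l(Z_0)$ has measure at most $C2^{-l}(2^lr)^\eps$ when $2^{-l}\ge r$, and the other copies lie
within distance $2r$ of $1$.

Let $N_1\ge N_0/\min(\alpha,\beta)$ be an integer, and let
\[
Z=Z_1\cup\bigcup_{i\ge i_0}\big\{t\in2^{-N_1i}\Z:\ t\le1,\ \dist(t,Z_1)\le2^{2-i}\big\},
\]
with $i_0$ so large that $Z\subset(c,1]$. The set $Z$ is compact, and $\dist(t,Z)\le C\dist(t,Z_1)^{N_1}$ on $[0,1]$. It
is also thin. Indeed, given a small $r$, the points added with $2^{-N_1i}\le\sqrt r$ lie within distance $4r^{1/(2N_1)}$ of
$Z_1$. The other added points lie in a lattice of spacing at least $\sqrt r$.

Let $v$ be as in the theorem, extended by zero. Both $v$ and $I^\alpha_{0+}[v]$ are H\"older with exponent
$\min(\alpha,\beta)$ on $[0,1]$. They are thus $O(\dist(t,Z_1)^{N_0})$ on $[0,1]$. Since $A_l(Z_0)$ is a compact subset of
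$(0,1)$, Proposition~\ref{prop:uniq} applies to a nonzero multiple of $v\circ A_l$. Hence $v=0$ on $[0,1-2^{-l}]$ for every
$l\ge l_0$.
\end{proof}

\section{Application to one-sided operators $K$}\label{sec:counter}

We now prove Theorem~\ref{thm:one}. By reversing time, we may assume that $\lambda_2=0$.

\subsection{The minimizer and the Lagrangian}

Let $0<c<1$, and let $Z\subset(c,1]$ be given by Theorem~\ref{thm:uniq} with $\beta=1-1/p$. Since $Z$ is thin, there is
$\eps\in(0,1)$ such that $\dist(\cdot,Z)^{-\eps}\in\L^p(0,1)$. We prove assertions (i) and (ii) for every
$\bar u\in\W^{1,p}$ such that
\begin{equation}\label{steep}
\dot{\bar u}\ge\dist(\cdot,Z)^{-\eps}\quad\text{almost everywhere on }(c,1).
\end{equation}
This condition leaves $\bar u$ free on $[0,c]$. It also allows the choice
$\dot{\bar u}(t)=\dist(t,Z)^{-\eps}+\sum_{i\ge1}2^{-i}|t-r_i|^{-1/(2p)}$, where $(r_i)$ is dense in $[0,1]$. This last
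function $\bar u$ is Lipschitz on no interval.

Let us fix $q>\max(2,1/\eps)$ and set $\delta_j=2^{-qj}$. The curve $Y=(\bar u,K[\bar u])$ is H\"older continuous. By
mollification, there are smooth curves $Y_j$ with $|Y_j-Y|\le\delta_j$ on $[0,1]$, whose derivatives of each order grow at
most like a power of $2^j$. Let $\chi:\R^2\to[0,1]$ be smooth, with $\chi=0$ on $\{|\cdot|\le2\}$ and $\chi=1$ on
$\{|\cdot|\ge3\}$. Define
\[
a_j(x_1,x_2,t)=\chi\big(\delta_j^{-1}((x_1,x_2)-Y_j(t))\big).
\]
Thus $a_j=0$ if $|(x_1,x_2)-Y(t)|\le\delta_j$, and $a_j=1$ if this distance is at least $4\delta_j$.

Let $W$ be the convolution of $(4|\xi|-3)_+^q$ with an even mollifier supported in $[-\frac14,\frac14]$. It is smooth,
nonnegative and convex. It vanishes on $[-\frac12,\frac12]$, and $W(\xi)\ge|\xi|^q$ for $|\xi|\ge1$. For an integer $j_0$
and a number $\Lambda>0$ chosen below, we set
\[
L=(1+x_3^2)^{p/2}+\Lambda\,a_{j_0}(x_1,x_2,t)+\sum_{j\ge0}2^{qj}\,a_j(x_1,x_2,t)\,W(2^{-j}x_3).
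\]
Only the indices with $2^j\le2|x_3|$ contribute to the sum. This gives assertion (i).

Along $\bar u$, all the $a_j$ vanish with their derivatives. Hence $\LL(\bar u)=\int_0^1(1+\dot{\bar u}^2)^{p/2}$, and
$M_1=\LL(\bar u)+M$ does not depend on $j_0$ or $\Lambda$. Moreover, $\partial_1L=\partial_2L=\partial_4L=0$ along
$\bar u$. If \eqref{el} held on an open interval, then $\mathfrak g$ would vanish there, so $K^*[\mathfrak g]$ would be
smooth there. The same would be true of $\partial_3L=p\,\dot{\bar u}(1+\dot{\bar u}^2)^{p/2-1}$, and $\bar u$ would be
locally Lipschitz on that interval. This gives assertion (iii) for the nowhere Lipschitz choice of $\bar u$.

\subsection{The energy gap}

Since $1/q<\eps$, we can fix $\ell_0\in(0,\min Z-c)$ such that
\begin{equation}\label{l0}
\ell^{1-\eps}-(8+M_1^{1/q})\,\ell^{1-1/q}\ge2\ell\quad\text{for }0<\ell\le\ell_0 .
\end{equation}
Let $u\in\W^{1,p}$ have the boundary values of $\bar u$, and suppose that $\LL(u)\le M_1$. Set $v=u-\bar u$ and
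$D=|(v,K[v])|$. We must show that $v=0$.

We have $\|\dot v\|_{\L^p}\le2M_1^{1/p}$. Hence $D$ is H\"older continuous, with constants independent of $u$, $j_0$ and
$\Lambda$. If $D$ reaches the value $\ell_0$, then $D\ge\ell_0/2$ on an interval of some fixed length $\ell_1$. We choose
$j_0$ with $8\delta_{j_0}\le\ell_0$, and $\Lambda>M_1/\ell_1$. The term $\Lambda a_{j_0}$ then forces $D<\ell_0$ on
$[0,1]$.

Where $D>0$, let $j$ be the least index with $4\delta_j\le D$. Then $a_j=1$ along $u$, and $2^j\le4D^{-1/q}$. Either
$|\dot u|\le2^j$, or $L\ge|\dot u|^q$. With $L$ evaluated along $u$, it follows that
\begin{equation}\label{slope}
|\dot u|\le4D^{-1/q}+L^{1/q}\quad\text{almost everywhere on }\{D>0\}.
\end{equation}

Suppose that $D(t_0)>0$ for some $t_0\in Z$. We move $t$ away from $t_0$, to the left if $v(t_0)\ge0$ and to the right if
$v(t_0)<0$. In the second case, $t_0<1$. Write $\ell=|t-t_0|$, with $0<\ell\le\ell_0$. Suppose that
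\begin{equation}\label{cont}
D(s)\ge|s-t_0|\quad\text{for all $s$ between $t_0$ and $t$},
\end{equation}
which is true for small $\ell$. Then \eqref{slope} and H\"older's inequality give
$|u(t)-u(t_0)|\le(8+M_1^{1/q})\ell^{1-1/q}$. By \eqref{steep}, the increment $\bar u(t)-\bar u(t_0)$ has the sign of
$t-t_0$ and modulus at least $\ell^{1-\eps}$. Our choice of direction and \eqref{l0} then give
\[
D(t)\ge|v(t)|\ge2\ell .
\]
By continuity, \eqref{cont} persists until $\ell=\ell_0$, or until $t$ reaches $1$. The first case contradicts $D<\ell_0$,
and the second contradicts $v(1)=0$.

We conclude that $v=K[v]=0$ on $Z$. Since $v$ is H\"older with exponent $1-1/p$, Theorem~\ref{thm:uniq} gives $v=0$. This
proves assertion (ii), and Theorem~\ref{thm:one} follows.\qed

\section{Conclusion and perspectives}\label{sec:conc}

\subsection{Unique continuation for two-sided operators}

Section~\ref{sec:counter} uses the one-sidedness of $K$ only through Theorem~\ref{thm:uniq}. Together with
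Theorem~\ref{thm:two}, it shows that Theorem~\ref{thm:uniq} has no two-sided analogue. Namely, if
$\lambda_1\lambda_2\neq0$ and $Z\subset(0,1]$ is compact and thin, then some nonzero $v\in\W^{1,p}$ satisfies $v=K[v]=0$ on
$Z$. The variational dichotomy thus reflects a dichotomy in linear unique continuation.

\subsection{Open questions}

Our results leave the following points undecided:
\begin{itemize}
\item the fastest growth of $L$ for which partial regularity holds with a two-sided operator, and the best dimension bound
in Theorem~\ref{thm:two};
\item the least degree $N$ for which it fails with a one-sided operator, since our construction needs a large degree;
\item the existence of a one-sided counterexample that is autonomous or real analytic, since ours depends on $t$ and is
only of class $\CC^\infty$;
\item the case of the Hadamard and variable order integrals considered in \cite{bot}.
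\end{itemize}

\begin{thebibliography}{99}

\bibitem{bm} J. M. Ball and V. J. Mizel, One-dimensional variational problems whose minimizers do not satisfy the
Euler--Lagrange equation, \emph{Arch. Rational Mech. Anal.} 90 (1985), 325--388.

\bibitem{bh} D. B. Beliaev and V. P. Havin, On the uncertainty principle for M. Riesz potentials, \emph{Ark. Mat.} 39
(2001), 223--243.

\bibitem{bi} L. Bourdin and D. Idczak, Fractional fundamental lemma and fractional integration by parts formula --
Applications to critical points of Bolza functionals and to linear boundary value problems, arXiv:1402.0319.

\bibitem{bot} L. Bourdin, T. Odzijewicz and D. F. M. Torres, Existence of minimizers for generalized Lagrangian
functionals and a necessary optimality condition --- Application to fractional variational problems,
\emph{Differential Integral Equations} 27 (2014); arXiv:1403.3937.

\bibitem{cs} L. Caffarelli and L. Silvestre, An extension problem related to the fractional Laplacian, \emph{Comm. Partial
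Differential Equations} 32 (2007), 1245--1260.

\bibitem{carleson} L. Carleson, Sets of uniqueness for functions regular in the unit circle, \emph{Acta Math.} 87 (1952),
325--345.

\bibitem{cv} F. H. Clarke and R. B. Vinter, Regularity properties of solutions to the basic problem in the calculus of
variations, \emph{Trans. Amer. Math. Soc.} 289 (1985), 73--98.

\bibitem{davie} A. M. Davie, Singular minimisers in the calculus of variations in one dimension, \emph{Arch. Rational
Mech. Anal.} 101 (1988), 161--177.

\bibitem{grat} R. Gratwick, Variations, approximation, and low regularity in one dimension, arXiv:1503.06748.

\bibitem{gp} R. Gratwick and D. Preiss, A one-dimensional variational problem with continuous Lagrangian and singular
minimizer, arXiv:1002.3070.

\bibitem{hj} V. Havin and B. J\"oricke, \emph{The Uncertainty Principle in Harmonic Analysis}, Springer, 1994.

\bibitem{ioffe} A. D. Ioffe, On lower semicontinuity of integral functionals I, \emph{SIAM J. Control Optim.} 15 (1977),
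521--538.

\bibitem{izy} K. A. Izyurov, A uniqueness theorem for Riesz potentials, \emph{St. Petersburg Math. J.} 19 (2008),
577--595.

\bibitem{lmw} J. G. Llorente, J. J. Manfredi and J.-M. Wu, $p$-Harmonic measure is not additive on null sets, \emph{Ann.
Sc. Norm. Super. Pisa Cl. Sci. (5)} 4 (2005), 357--373.

\bibitem{mania} B. Mani\`a, Sopra un esempio di Lavrentieff, \emph{Boll. Un. Mat. Ital.} 13 (1934), 147--153.

\bibitem{motta} R. Motta, Uniqueness and non-uniqueness pairs for the fractional Laplacian, arXiv:2604.12997.

\bibitem{omt} T. Odzijewicz, A. B. Malinowska and D. F. M. Torres, Fractional calculus of variations in terms of a
generalized fractional integral with applications to physics, \emph{Abstr. Appl. Anal.} 2012, Art. ID 871912.

\bibitem{dlmf} F. W. J. Olver et al. (eds.), \emph{NIST Handbook of Mathematical Functions}, Cambridge University Press,
2010.

\bibitem{riewe} F. Riewe, Nonconservative Lagrangian and Hamiltonian mechanics, \emph{Phys. Rev. E} 53 (1996),
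1890--1899.

\bibitem{skm} S. G. Samko, A. A. Kilbas and O. I. Marichev, \emph{Fractional Integrals and Derivatives}, Gordon and
Breach, 1993.

\bibitem{tonelli} L. Tonelli, \emph{Fondamenti di calcolo delle variazioni}, Zanichelli, 1921--1923.

\bibitem{vekua} I. N. Vekua, \emph{Generalized Analytic Functions}, Pergamon Press, 1962.

\bibitem{wolff} T. H. Wolff, Gap series constructions for the $p$-Laplacian, \emph{J. Anal. Math.} 102 (2007), 371--394.

\end{thebibliography}

\end{document}
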